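\documentclass[12pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dn}{\partial_{\hat n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\title{Dirichlet-Neumann Series Beyond the Box:
Spectral Accuracy and the Regularity of the Boundary}
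\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Dirichlet-Neumann averaging (DNA) approximates an isotropic Gaussian random
field on a box by $2^d$ sine and cosine series. On a general bounded domain
in dimension $d\ge2$, the natural substitute is a sum of two series, one in
the Dirichlet and one in the Neumann eigenfunctions of the Laplacian. Each
family alone converges at a low order. We determine when the two together are
spectrally accurate.
First, if the boundary is real-analytic, then every continuous stationary
covariance is reproduced by such a sum with frequencies up to
$(1+\varepsilon)k$, with an error bounded by the spectral mass above $k$ plus
a term that is exponentially small in $k$. The Gaussian coefficients are
allowed to be correlated, but only between frequencies at most
$2\varepsilon k$ apart.
Second, we prove a converse. Among Lipschitz domains, and for series whose
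coefficient norms remain bounded, the Gaussian and Cauchy covariances can be
approximated exponentially fast if and only if the boundary is real-analytic,
and at every algebraic rate if and only if it is $C^\infty$. The same
characterisations hold for the approximation of analytic and of smooth
functions, respectively. On $C^\infty$ domains, the characterisation of
exponential convergence needs no bound on the coefficients. The converse rests
on showing that fast convergence makes the boundary the free boundary of an
obstacle problem.
\end{abstract}

Many algorithms in spatial statistics, Bayesian inversion and uncertainty
quantification represent a stationary Gaussian random field (GRF) on a bounded
domain $D\subset\R^d$ by a finite series. The Karhunen-Lo\`eve basis
\cite{ST} is optimal in mean square, but it changes with the covariance.
Eigenfunctions of the Laplacian depend on the domain alone. They underlie the
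stochastic partial differential equation (SPDE) approach \cite{LRL} and
reduced-rank Gaussian process regression \cite{SS}. Their drawback is that
they impose a boundary condition which a stationary field does not satisfy.
The resulting error can be reduced by tuning that condition \cite{DS} or by
enlarging the domain \cite{Khr}. Circulant embedding \cite{DN} and smooth
periodisation \cite{BGNS} likewise work on a larger box.

Kutri and Scheichl \cite{KS} showed that, on a box, the boundary artefacts of
the $2^d$ combinations of Dirichlet and Neumann conditions cancel on average.
Their Dirichlet-Neumann averaging (DNA) has since been used to parametrise
priors \cite{KS2}. At the end of \cite{KS} they ask whether the idea extends
to other domains, using only two fields, one purely Dirichlet and one purely
Neumann. Their experiments look favourable on a disc and unfavourable at
non-convex corners, and they suggest symmetry or local convexity as possible
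explanations.

Any such extension depends on a more basic question: do the Dirichlet and
Neumann eigenfunctions of frequency at most $\lambda$ jointly resolve a
stationary field as well as a Fourier basis does? On an interval, their union
is the Fourier extension frame, whose geometric convergence was proved by
Huybrechs \cite{Huy}; see also \cite{AH1,AH2}. That result, like DNA and the
reflection formulae of \cite{MS}, relies on reflections which commute with the
Laplacian. A curved boundary admits no such isometry, and Fourier extension on
general domains uses a bounding box instead \cite{MH}. We are not aware of an
earlier exponential convergence result for the two intrinsic families on a
curved domain, or of any converse.

The first main result, Theorem~\ref{thm:cov}, answers the question positively
for every bounded domain with real-analytic boundary. For any continuous
stationary covariance with unit variance and spectral measure $\mu$, and for
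$k\ge1$ and $0<W\le k$, we construct a Dirichlet series and a Neumann series
with frequencies at most $k+W$ whose sum has maximal covariance error at most
\[
  \mu\{|\xi|>k\}+Ck^{4d}\exp(-cW^3/k^2).
\]
The first term is the error of truncating the spectrum on $\R^d$. The second
is the whole cost of the boundary, and its constants depend only on $D$. The
proof replaces reflection by a Cauchy problem for the Helmholtz equation. This
problem is ill-posed, but we show that it amplifies a plane wave by at most
$C\exp(Ck\delta^{3/2})$ at depth $\delta$, which a cut-off can compensate.

The second main result, Theorem~\ref{thm:char}, characterises the domains on
which the two families are spectrally accurate. Let $D$ be any bounded
Lipschitz domain with $d\ge2$, and require the coefficient norms to remain
bounded. Then the Gaussian or Cauchy covariance can be approximated
exponentially fast if and only if $\partial D$ is real-analytic, and at every
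algebraic rate if and only if $\partial D$ is $C^\infty$. The same holds for
analytic and smooth functions, respectively, and the coordinate functions
$x_1,\dots,x_d$ already decide the matter. If $\partial D$ is known to be
$C^\infty$, the exponential statement holds without the bound on the
coefficients. Neither symmetry nor convexity plays a role. The key step is to
show that fast convergence forces the exterior Newtonian potential of $D$ to
continue across $\partial D$. We can then use free boundary regularity, as
Williams did for the Pompeiu problem \cite{Wil} and as was later done for
non-scattering media \cite{CV,SaSh}.

Two limitations should be kept in mind. The coefficients in
Theorem~\ref{thm:cov} may be correlated when their frequencies differ by at
most $2W$. We do not claim that independent coefficients give a stationary
field on a curved domain, although Corollary~\ref{cor:prior} shows that the
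exponential accuracy carries over to DNA priors with independent coefficients.
Also, the results concern accuracy per mode and not running time, as the
eigenfunctions must in general be computed numerically.

Section~\ref{sec:prel} fixes the setting and recalls two results from elliptic
theory. Section~\ref{sec:direct} contains the construction and the error
estimates, and Section~\ref{sec:converse} the converse.
Section~\ref{sec:examples} works out some consequences. Two auxiliary lemmas
are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

Throughout, $d\ge2$ and $D\subset\R^d$ is a bounded Lipschitz domain, that is,
a bounded connected open set which is locally the region above a Lipschitz
graph. We write $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ for the norm and inner
product of $L^2(D)$, $\norm{\cdot}_A$ for the norm of $L^2(A)$, and
$\norm{\cdot}_\infty$ for the supremum norm on $D$. The outward normal
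derivative is $\dn$, and
\[
  \Sigma_\delta:=\{x\in\overline D:\dist(x,\partial D)\le\delta\},
  \qquad e_\xi(x):=e^{i\xi\cdot x}.
\]
Analytic always means real-analytic, and a function is analytic on
$\overline D$ if it is analytic in a neighbourhood of $\overline D$. The
constants $C,c>0$ may change from line to line and never depend on the
frequency parameters.

As in \cite{KS}, the index $b=0$ stands for Neumann and $b=1$ for Dirichlet
conditions. Let $L_b$ be the realisation of $-\Delta$ with form domain
$H^1(D)$ for $b=0$ and $H^1_0(D)$ for $b=1$. It has a real orthonormal
eigenbasis, $L_b\psi^b_i=(\omega^b_i)^2\psi^b_i$, and we call
$\omega^b_i\ge0$ the frequency of $\psi_i^b$. For $\lambda\ge1$ put
\[
  E^b_\lambda:=\operatorname{span}\{\psi^b_i:\omega^b_i\le\lambda\},
  \qquad V_\lambda:=E^0_\lambda+E^1_\lambda,
\]
and let $P^b_\lambda$ be the orthogonal projection onto $E^b_\lambda$. By
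Weyl's law, $\dim V_\lambda\le C\lambda^d$. The spectral theorem gives
\begin{equation}\label{eq:tail}
  \norm{g-P^b_\lambda g}\le\lambda^{-2n}\norm{L_b^ng},
  \qquad g\in\dom L_b^n.
\end{equation}
Suppose that $\partial D$ is $C^\infty$. Then $g\in H^{2n}(D)$ lies in
$\dom L_1^n$ if $\Delta^ig=0$ on $\partial D$ for $0\le i<n$, and in
$\dom L_0^n$ if $\dn\Delta^ig=0$ on $\partial D$ for $0\le i<n$. By elliptic
regularity, the graph norm of $L_b^n$ controls the $H^{2n}(D)$ norm. In
particular,
\begin{equation}\label{eq:sup}
  \norm{g}_\infty\le C\big(\norm{g}+\norm{L_b^dg}\big),
  \qquad g\in\dom L_b^d.
\end{equation}

\subsection{Problem Setting}

Let $u$ be a real, centred, stationary GRF on $\R^d$ with continuous
covariance function $\varphi$, normalised by $\varphi(0)=1$. Then
\[
  \varphi(x)=\int e_\xi(x)\,\mu(\dd\xi),
  \qquad u(x)=\int e_\xi(x)\,\zeta(\dd\xi),
\]
where the spectral measure $\mu$ is a symmetric probability measure and
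$\zeta$ is the associated Gaussian random measure. The map
$h\mapsto\int h\,\dd\zeta$ is an isometry on $L^2(\mu)$. It sends functions
with $h(-\xi)=\overline{h(\xi)}$ to real, jointly Gaussian variables.

\begin{definition}[Dirichlet-Neumann Series]
A \emph{Dirichlet-Neumann series of order $\lambda$} is a pair
$(g^0,g^1)\in E^0_\lambda\times E^1_\lambda$. Its \emph{sum} is $g^0+g^1$. Its
\emph{size} is $(\norm{g^0}^2+\norm{g^1}^2)^{1/2}$, the Euclidean norm of its
coefficient vector. The series is \emph{Gaussian} if this vector is real,
centred and Gaussian, with any covariance matrix. The \emph{covariance error}
of a Gaussian series with sum $v$ is
\[
  \sup_{x,y\in D}\big|\E\,v(x)v(y)-\varphi(x-y)\big|.
\]
\end{definition}

The two families are close to being linearly dependent. As is usual for frames
\cite{AH2}, we therefore keep track of the size as well as the error.

\begin{definition}[Stable Approximation]\label{def:stable}
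A function $f\in L^2(D)$ is \emph{stably approximable at rate $r(\lambda)$} if
there are series of every order $\lambda\ge1$, with bounded sizes, whose sums
lie within $Cr(\lambda)$ of $f$ in $L^2(D)$. The covariance $\varphi$ is
stably approximable at rate $r(\lambda)$ if there are Gaussian series of every
order $\lambda\ge1$, with bounded mean-square sizes, whose covariance errors
are at most $Cr(\lambda)$.

We say \emph{superalgebraically approximable} if this holds with
$r(\lambda)=\lambda^{-p}$ for every $p$, where the series may depend on $p$.
We say \emph{exponentially approximable} if it holds with
$r(\lambda)=e^{-c\lambda}$ for some $c>0$.
\end{definition}

Error and size can be measured together. For $\tau>0$ let
$T_{\lambda,\tau}:=\tau^2(\tau^2+P^0_\lambda+P^1_\lambda)^{-1}$. The normal
equations of regularised least squares give
\begin{equation}\label{eq:tikh}
  \ip{T_{\lambda,\tau}f,f}
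  =\min_{g^b\in E^b_\lambda}\Big\{\norm{f-g^0-g^1}^2
     +\tau^2\big(\norm{g^0}^2+\norm{g^1}^2\big)\Big\}.
\end{equation}
Note that $0\le T_{\lambda,\tau}\le I$ and that $I-T_{\lambda,\tau}$ has rank
$\dim V_\lambda$.

\subsection{Propagation of Smallness}

We use two inequalities from \cite[Sections~1 and~2]{ARRV}. Let
$H\in H^1(B_R)$ solve $\operatorname{div}(A\nabla H)=0$ in a ball
$B_R\subset\R^{d+1}$, where $A$ is symmetric, uniformly elliptic and Lipschitz
continuous. For concentric balls and all sufficiently small $\rho$,
\begin{equation}\label{eq:three}
  \norm{H}_{B_{4\rho}}\le C\norm{H}_{B_\rho}^{\theta}
     \norm{H}_{B_R}^{1-\theta},
\end{equation}
where $\theta=\theta(\rho)\in(0,1)$ tends to $1$ as $\rho\to0$. The same holds
in $\R^d$.

Write the first coordinate of $\R^{d+1}$ as $s$. Suppose in addition that $A$
does not depend on $s$, that the centre lies on $\{s=0\}$, and that $H=0$ on
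$\{s=0\}$. With $\eta:=\norm{\partial_sH}_{B_{2\rho}\cap\{s=0\}}$, the
stability estimate for the Cauchy problem reads
\begin{equation}\label{eq:cauchy}
  \norm{H}_{B_\rho}\le C\eta^{\theta_0}
     \big(\eta+\norm{H}_{B_{2\rho}}\big)^{1-\theta_0}.
\end{equation}
All constants depend only on $d$, the radii and the bounds on $A$. The
exponent $\theta_0\in(0,1)$ can be taken independent of $\rho\le1$, since
rescaling to the unit ball does not increase the Lipschitz constant of $A$.

\subsection{Regularity of Free Boundaries}

The second tool is the regularity theory for the obstacle problem without a
sign condition.

\begin{proposition}\label{prop:fb}
Let $B$ be a ball centred at $x_0\in\partial D$, where $D$ is Lipschitz, and
let $\Phi\in C^\infty(B)$ with $\Phi(x_0)\neq0$. Suppose that $U\in C^1(B)$
satisfies
\[
  \Delta U=\Phi\one_D\ \text{ in }B\text{ as distributions},
  \qquad U=0\ \text{ in }B\setminus D.
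\]
Then $\partial D$ is $C^\infty$ near $x_0$. If $\Phi$ is analytic, then
$\partial D$ is analytic near $x_0$.
\end{proposition}

The step from Lipschitz to $C^1$ is due to Caffarelli \cite{Caf}, with the
sign condition on $U$ removed in \cite{Wil,CKS,ALS}. The higher regularity is
due to Kinderlehrer and Nirenberg \cite{KN}. The two steps are combined for
Lipschitz domains in \cite{Wil,CV,SaSh}.

\section{Dirichlet-Neumann Series}

We begin with two cases that can be written down explicitly. On the half-line,
the identity $e^{ikx}=\cos kx+i\sin kx$ splits a wave into a Neumann part and
a Dirichlet part. The Dirichlet part can be described without any reflection:
it solves the same equation as the wave, vanishes at the boundary, and has the
same normal derivative there.

This description makes sense for a curved boundary. On the unit disc, in polar
coordinates $(\varrho,\vartheta)$, it gives
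\[
  x_1=\tfrac12(\varrho+\varrho^{-1})\cos\vartheta
      +\tfrac12(\varrho-\varrho^{-1})\cos\vartheta .
\]
Both terms are harmonic near the circle. The first satisfies the Neumann
condition and the second, $w$ say, the Dirichlet condition. Both are singular
at the origin. However, if $\chi$ equals one near the circle and zero near the
origin, then $x_1=(x_1-\chi w)+\chi w$ is a splitting into smooth functions
that lie in the domains of all powers of $L_0$ and $L_1$, respectively.

A fixed cut-off yields only superalgebraic convergence. For exponential rates
we use Ehrenpreis' cut-offs, which depend on the number of derivatives
required \cite[Theorem~1.4.2]{Hor}. For $n\in\N$ and $\delta>0$ there is
$\chi\in C^\infty(\overline D)$ with $0\le\chi\le1$, equal to one on
$\Sigma_{\delta/3}$ and to zero outside $\Sigma_{2\delta/3}$, such that
\begin{equation}\label{eq:cutoff}
  |\partial^\alpha\chi|\le(Cn/\delta)^{|\alpha|},\qquad|\alpha|\le2n,
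\end{equation}
where $C$ depends only on $d$.

\subsection{Generalisation to Curved Boundaries and Error Estimates}
\label{sec:direct}

We first treat a single function.

\begin{proposition}\label{prop:fun}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\partial D$ be $C^\infty$ and let $m\ge d$ be an integer. For
$f\in H^{2m}(D)$ there is a series of order $\lambda$, depending linearly on
$f$, which has size at most $C\norm{f}_{H^{2m}(D)}$ and satisfies
$\norm{f-g^0-g^1}_\infty\le C\lambda^{2d-2m}\norm{f}_{H^{2m}(D)}$.
\item Let $\partial D$ be analytic. Then every $f$ that is analytic on
$\overline D$ is exponentially approximable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Up to sign, $\Delta^i$ and $\dn\Delta^i$ are the normal derivatives of
order $2i$ and $2i+1$, plus terms of lower normal order. For $0\le i<m$ they
therefore form a Dirichlet system, and the associated trace map on $H^{2m}(D)$
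has a bounded right inverse \cite[Chapters~1 and~2]{LM}. Hence there is
$w\in H^{2m}(D)$, depending linearly and boundedly on $f$, with
\begin{equation}\label{eq:compat}
  \Delta^iw=0,\qquad\dn\Delta^i(f-w)=0\qquad\text{on }\partial D
\end{equation}
for $0\le i<m$. Take $g^1=P^1_\lambda w$ and $g^0=P^0_\lambda(f-w)$, and apply
\eqref{eq:tail} and \eqref{eq:sup}.

(b) The series $F(s,x)=\sum_{i\ge0}s^{2i}(-\Delta)^if(x)/(2i)!$ defines a
harmonic function near $\{0\}\times\overline D$ in $\R^{d+1}$. The
Cauchy-Kovalevskaya theorem, including its uniqueness statement, gives a
harmonic function $H$ near the compact set $\{0\}\times\partial D$ with $H=0$
and $\dn H=\dn F$ on the hypersurface $\R\times\partial D$. Put
$w=H(0,\cdot)$. This function is analytic near $\Sigma_\delta$ for some
$\delta>0$. On harmonic functions $\Delta_x^i=(-\partial_s^2)^i$, and
$\partial_s$ is tangential to the hypersurface. Thus \eqref{eq:compat} holds
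for all $i\ge0$.

With $\chi$ from \eqref{eq:cutoff}, we have $\chi w\in\dom L_1^n$ and
$f-\chi w\in\dom L_0^n$, with $L^2$ norms bounded independently of $n$. By
analyticity, the derivatives of $f$ and $w$ of order $|\alpha|\le2n$ are
bounded by $C(Cn)^{|\alpha|}$. Leibniz' rule gives
\[
  \norm{\Delta^n(\chi w)}+\norm{\Delta^n(f-\chi w)}\le C(C_1n)^{2n}.
\]
For large $\lambda$ take $n=\lfloor\lambda/(eC_1)\rfloor$,
$g^1=P^1_\lambda(\chi w)$ and $g^0=P^0_\lambda(f-\chi w)$. By \eqref{eq:tail},
the error is at most $Ce^{-2n}$.
\end{proof}

A random field contains all frequencies, so we need estimates for $e_\xi$ that
are uniform in $\xi$. The generic Cauchy-Kovalevskaya bound on $\Sigma_\delta$
is $e^{C|\xi|\delta}$. This is too weak to reach order $(1+\varepsilon)|\xi|$,
where the cut-off gains only a factor $e^{-c\varepsilon|\xi|\delta}$. The next
lemma improves the power of $\delta$. It uses the fact that the tangential
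frequency of a plane wave never exceeds $|\xi|$.

\begin{lemma}\label{lem:growth}
Let $\partial D$ be analytic. There are $\delta_0,C>0$, depending only on $D$,
such that for $0<\delta\le\delta_0$ and $\xi\in\R^d$ the problem
\[
  (\Delta+|\xi|^2)w=0\ \text{ in }\Sigma_\delta,\qquad
  w=0,\quad\dn w=\dn e_\xi\ \text{ on }\partial D
\]
has a unique solution $w_\xi\in C^\infty(\Sigma_\delta)$. It depends
continuously on $\xi$ and satisfies $w_{-\xi}=\overline{w_\xi}$ and
\[
  \sup_{\Sigma_\delta}|w_\xi|\le C\exp\big(C|\xi|\delta^{3/2}\big).
\]
\end{lemma}

\begin{proof}
We use normal coordinates $x=X(y)-r\hat n(y)$, where $X$ is one of finitely
many analytic charts of $\partial D$ and $0\le r\le\delta_0$. In these
coordinates,
\[
  \Delta=J^{-1}\partial_rJ\partial_r+\Delta_r .
\]
Here $\Delta_r$ is the Laplace-Beltrami operator of the metric $\gamma_r$ on
the parallel surface at depth $r$, and
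$J=(\det\gamma_r/\det\gamma_0)^{1/2}$. By compactness, every boundary point
has a coordinate $y_0$ such that all these functions of $y$ extend
holomorphically, with uniform bounds, to a polydisc of fixed radius about
$y_0$.

Put $K=1+|\xi|$, $p(y)=\xi\cdot X(y)$ and $q(y)=-\xi\cdot\hat n(y)$.
Decomposing $\xi$ into its normal and tangential parts gives
\[
  |\xi|^2=q^2+\sum_{j,l}\gamma_0^{jl}\,\partial_jp\,\partial_lp
\]
for real $y$, and hence for complex $y$. Substitute $w=J^{-1/2}e^{ip}v$. The
factor $J^{-1/2}$ removes the first derivative in $r$. Since
$\gamma_r-\gamma_0=O(r)$, the problem becomes
\[
  \partial_r^2v+q^2v=R_rv,\qquad v(y,0)=0,\qquad\partial_rv(y,0)=iq(y),
\]
where $R_r=\sum_{|\alpha|\le2}c_\alpha(y,r)\partial_y^\alpha$ has coefficients
that are holomorphic in $y$ and satisfy
\[
  |c_0|\le C(rK^2+K),\qquad
  |c_\alpha|\le CK\ \ (|\alpha|=1),\qquad
  |c_\alpha|\le C\ \ (|\alpha|=2).
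\]
We solve it by the series $v=\sum_{m\ge0}v_m$, where
\[
  v_0=i\sin(qr),\qquad
  v_{m+1}(y,r)=\int_0^r\frac{\sin(q(r-t))}{q}\,(R_tv_m)(y,t)\,\dd t .
\]

Let $\rho=\delta^{1/2}$ and $0\le r\le\delta$. As $q(y_0)$ is real, we have
$|\operatorname{Im}q|\le\beta:=CK\rho$ on the polydisc of radius $\rho$ about
$y_0$. There $|\sin(qt)|\le e^{\beta t}$ and
$|\sin(qt)/q|\le te^{\beta t}$ for $t\ge0$. Fix $m\ge1$. By Cauchy's
estimates, applying $R_t$ and reducing the radius by $\rho/(2m)$ increases the
supremum by at most the factor
\[
  A_m:=C\big(\delta K^2+Km/\rho+m^2/\rho^2\big).
\]
By induction on $l\le m$, we have $|v_l|\le e^{\beta r}A_m^l\,r^{2l}/(2l)!$ on
the polydisc of radius $\rho-l\rho/(2m)$. Now use $(2m)!\ge m!\,m^m$ and
$(2m)!\ge(2m/e)^{2m}$. On the polydisc of radius $\rho/2$ this yields
\[
  |v_m|\le e^{CK\delta^{3/2}}\left(
   \frac{(CK\delta^{3/2})^{2m}}{(2m)!}
   +\frac{(CK\delta^{3/2})^{m}}{m!}+(C\delta)^m\right).
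\]
If $\delta_0$ is small, the series converges uniformly, also for $\xi$ in
bounded sets, and $|v|\le C\exp(CK\delta^{3/2})$. The sum is holomorphic in
$y$ and solves the Volterra equation, so it is smooth in $r$ and solves the
differential equation. For real $y$ we have $|w|\le C|v|$.

A solution with zero Cauchy data can be extended by zero across $\partial D$
as a solution of the Helmholtz equation. It then vanishes by analyticity.
Hence the local solutions agree on overlaps, and $w_\xi$ is unique. Uniqueness
also gives $w_{-\xi}=\overline{w_\xi}$.
\end{proof}

We can now expand a plane wave in eigenfunctions of nearby frequency. In the
next lemma the coefficients are complex.

\begin{lemma}\label{lem:wave}
Let $\partial D$ be analytic, $0<\delta\le\delta_0$ and $W>0$. For every
$\xi\in\R^d$ there are
\[
  g^b_\xi\in\operatorname{span}\big\{\psi^b_i:
     \big|\omega^b_i-|\xi|\big|\le W\big\},\qquad b=0,1,
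\]
which are measurable in $\xi$ and satisfy $g^b_{-\xi}=\overline{g^b_\xi}$ and
\begin{align}
  \norm{g^0_\xi}+\norm{g^1_\xi}&\le C\exp\big(C|\xi|\delta^{3/2}\big),
     \label{eq:wavesize}\\
  \norm{e_\xi-g^0_\xi-g^1_\xi}_\infty
     &\le C(1+|\xi|+W)^{2d}\exp\big(C|\xi|\delta^{3/2}-c\delta W\big).
     \label{eq:waveerr}
\end{align}
The constants depend only on $D$.
\end{lemma}

\begin{proof}
Let $n=\lfloor c_1\delta W\rfloor$, where $c_1\in(0,1]$ is chosen below. If
$n<d$, then $\delta W$ is bounded and $g^0_\xi=g^1_\xi=0$ will do. Otherwise
take $\chi$ from \eqref{eq:cutoff} and put
\[
  f^1=\chi w_\xi,\qquad f^0=e_\xi-\chi w_\xi,\qquad
  \mathcal H=\Delta+|\xi|^2,\qquad\sigma=n/\delta .
\]
Let $S\ge1$ denote the bound for $|w_\xi|$ in Lemma~\ref{lem:growth}. We have
$f^1=0$ and $\dn f^0=0$ on $\partial D$. Moreover,
$\mathcal Hf^0=-\mathcal Hf^1$ is supported in the layer
$\delta/3\le\dist(x,\partial D)\le2\delta/3$. Hence $f^b\in\dom L_b^n$.

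The function $e^{|\xi|s}w_\xi(x)$ is harmonic in $(s,x)$. Apply the interior
derivative estimates for harmonic functions on balls of radius
$\min\{\delta/3,|\alpha|/|\xi|\}$. In the layer, this gives
\[
  |\partial^\alpha w_\xi|\le S\big(C(|\xi|+\sigma)\big)^{|\alpha|},
  \qquad|\alpha|\le n .
\]
Since $\mathcal Hw_\xi=0$, we have
\[
  \mathcal H^n(\chi w_\xi)(x)
   =(\Delta_{x'}+2\nabla_{x'}\cdot\nabla_{x''})^n
     \big[\chi(x')w_\xi(x'')\big]\Big|_{x'=x''=x}.
\]
In each term, between $n$ and $2n$ of the $2n$ derivatives fall on $\chi$.
Together with \eqref{eq:cutoff}, this shows
\[
  \norm{\mathcal H^nf^b}\le CS\big(C_1\sigma(|\xi|+\sigma)\big)^n .
\]
Put $\Theta=W(W+|\xi|)/2$ and choose $c_1$ such that $2C_1c_1\le1/e$. As
$\sigma\le c_1W$, we obtain $\norm{\mathcal H^nf^b}\le CSe^{-n}\Theta^n$.

Let $g^b_\xi$ be the orthogonal projection of $f^b$ onto the span in the
statement. Then \eqref{eq:wavesize}, measurability and symmetry follow from
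Lemma~\ref{lem:growth}. Every frequency $\omega$ in the remainder
$h^b=f^b-g^b_\xi$ satisfies $|\omega^2-|\xi|^2|\ge\Theta$. Therefore
\[
  \norm{h^b}\le CSe^{-n},\qquad
  \norm{\mathcal H^dh^b}\le CSe^{-n}\Theta^d .
\]
Finally,
$\norm{L_b^dh^b}\le C(|\xi|^{2d}\norm{h^b}+\norm{\mathcal H^dh^b})$, so
\eqref{eq:sup} gives \eqref{eq:waveerr}.
\end{proof}

Inserting these expansions into the spectral representation of $u$ gives the
first main result.

\begin{theorem}\label{thm:cov}
Let $D$ be a bounded domain with analytic boundary. There are $C,c>0$,
depending only on $D$, with the following property. For every continuous
stationary covariance $\varphi$ with $\varphi(0)=1$, every $k\ge1$ and every
$0<W\le k$, there is a Gaussian Dirichlet-Neumann series of order $k+W$ whose
covariance error is at most
\[
  \mu\{|\xi|>k\}+Ck^{4d}\exp\big(-cW^3/k^2\big).
\]
Any two of its coefficients whose frequencies differ by more than $2W$ are
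independent.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:wave} with $\delta=c_2(W/k)^2$. For $|\xi|\le k$, the
exponent in \eqref{eq:waveerr} is at most $(Cc_2^{3/2}-cc_2)W^3/k^2$. If
$c_2\le\delta_0$ is small, it follows that
\[
  \sup_{|\xi|\le k}\norm{e_\xi-g_\xi}_\infty
   \le\eta:=Ck^{2d}\exp(-cW^3/k^2),
  \qquad g_\xi:=g^0_\xi+g^1_\xi .
\]
Define
\begin{equation}\label{eq:field}
  u^b(x):=\int_{|\xi|\le k}g^b_\xi(x)\,\zeta(\dd\xi),\qquad b=0,1 .
\end{equation}
This is a real Gaussian series of order $k+W$. The covariance of its sum is
\[
  \int_{|\xi|\le k}g_\xi(x)\overline{g_\xi(y)}\,\mu(\dd\xi),
\]
which differs from $\varphi(x-y)$ by at most
$\mu\{|\xi|>k\}+2\eta+\eta^2$. This proves the error bound.

The coefficient of $\psi^b_i$ in \eqref{eq:field} is the $\zeta$-integral of a
function supported in the shell $\big||\xi|-\omega^b_i\big|\le W$. If two
frequencies differ by more than $2W$, their shells are disjoint. The two
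coefficients are then uncorrelated and hence independent.
\end{proof}

\begin{remark}\label{rem:sharp}
Both families are needed. If $\dist(x_1,E^b_\lambda)=O(\lambda^{-p})$ for some
$p>2$, then $x_1\in\dom L_b$. It would follow that $L_bx_1=0$, so $x_1$ would
be constant.

The order $(1+o(1))|\xi|$ is also optimal for approximating $e_\xi$ with
polynomially bounded size. Fix $\varepsilon\in(0,1)$. For large $|\xi|$,
Lemma~\ref{lem:wave} with $\delta=|\xi|^{-2/3}$ and $W=\varepsilon|\xi|$ gives
bounded size and a superalgebraically small error. Conversely, let
$\psi\in C_c^\infty(D)$ be real with integral one. Then
$\norm{(\Delta+|\xi|^2)^m(\psi e_\xi)}=O(|\xi|^m)$, so the projections of
$\psi e_\xi$ onto $E^b_{(1-\varepsilon)|\xi|}$ are $O(|\xi|^{-m})$ for every
$m$. Since $\ip{e_\xi,\psi e_\xi}=1$, series of order $(1-\varepsilon)|\xi|$
and polynomially bounded size have error at least $\norm{\psi}^{-1}-o(1)$. We
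do not claim that the dependence on $W$ in Theorem~\ref{thm:cov} is optimal.
\end{remark}

\subsection{Connection to the Obstacle Problem}\label{sec:converse}

We return to a general Lipschitz domain and show that the regularity assumed
above is necessary. Let $\Gamma$ be the fundamental solution of $\Delta$ on
$\R^d$, and let
\[
  \mathcal V:=\Gamma*\one_D\in C^1(\R^d)
\]
be the Newtonian potential of $D$. Convolution with $\Gamma$ maps elements of
$H^t(\R^d)$ supported in a fixed ball boundedly into
$H^{t+2}_{\mathrm{loc}}(\R^d)$, for every $t\in\R$.

The disc suggests what to expect. There, the singular term
$\frac12\varrho^{-1}\cos\vartheta$ in the splitting of $x_1$ is the
continuation of $\partial_1\mathcal V$ from the exterior. We will show that
every accurate splitting of $x_j$ produces such a continuation of
$\partial_j\mathcal V$.

For $g\in H^1(D)$ with $\Delta g\in L^2(D)$, define the weak normal derivative
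$N[g]$ as the distribution on $\R^d$ given by
\[
  N[g](\Psi):=\int_D\big(\nabla g\cdot\nabla\Psi+\Psi\Delta g\big)
   =\int_{\partial D}g\,\dn\Psi+\int_D\big(\Psi\Delta g-g\Delta\Psi\big).
\]
The trace inequality
$\norm{g}_{\partial D}^2\le C\norm{g}\norm{g}_{H^1(D)}$ shows that
\begin{equation}\label{eq:Nbound}
  \norm{N[g]}_{H^{-2}(\R^d)}
   \le C\big(\norm{g}^{1/2}\norm{g}_{H^1(D)}^{1/2}+\norm{\Delta g}\big).
\end{equation}
We have $N[x_j]=-\partial_j\one_D$ and $N[g]=0$ for $g\in\dom L_0$. For
$g\in\dom L_1$ we have $N[g]=\one_D\Delta g-\Delta(\one_Dg)$.

Given a series $(g^0,g^1)$ and an index $j$, let
\[
  z:=g^0+g^1-x_j,\qquad a_i:=\one_D\,\Delta^ig^1\in L^2(\R^d).
\]
Applying $N$ to $z$ and to $\Delta^iz$ gives the identities
\begin{equation}\label{eq:chain}
  \Delta a_0=a_1+\partial_j\one_D-N[z],\qquad
  \Delta a_i=a_{i+1}-N[\Delta^iz]\quad(i\ge1)
\end{equation}
on $\R^d$. All terms have compact support. Convolving the first identity with
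$\Gamma$ yields
\begin{equation}\label{eq:potential}
  \partial_j\mathcal V=a_0-\Gamma*a_1+\Gamma*N[z].
\end{equation}
Note that $a_0$ vanishes outside $D$.

\begin{lemma}\label{lem:smooth}
Let $D$ be Lipschitz. Suppose that for every $j\in\{1,\dots,d\}$, every
$p\ge1$ and all large $\lambda$ there is a series of order $\lambda$ and size
at most $\lambda$ with $\norm{g^0+g^1-x_j}\le\lambda^{-p}$. Then $\partial D$
is $C^\infty$.
\end{lemma}

\begin{proof}
Fix $j$ and $m\in\N$. We will choose $p$ in terms of $m$.

\emph{Step 1: the boundary terms are small.} The bounds on order and size give
$\norm{\Delta^iz}_{H^1(D)}\le C\lambda^{2i+2}$ and
$\norm{a_i}\le\lambda^{2i+1}$. Let $h=\Delta^iz$ with $i\ge1$. Let
$\psi\in C_c^\infty(D)$ be the mollification at scale $\rho$ of
$h\one_{D\setminus\Sigma_{2\rho}}$. On a Lipschitz domain,
$\norm{h}_{\Sigma_{4\rho}}\le C\rho^{1/2}\norm{h}_{H^1(D)}$. Hence
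\[
  \norm{h-\psi}\le C\rho^{1/2}\norm{h}_{H^1(D)},\qquad
  \norm{\Delta^i\psi}\le C\rho^{-2i}\norm{h}.
\]
From $\norm{h}^2=\ip{h,h-\psi}+\ip{z,\Delta^i\psi}$ we obtain
\[
  \norm{h}\le C\big(\rho^{1/2}\lambda^{2i+2}+\rho^{-2i}\lambda^{-p}\big).
\]
The choice $\rho=\lambda^{-2p/(4i+1)}$ gives
$\norm{\Delta^iz}\le C\lambda^{2i+2-p/(4i+1)}$. By \eqref{eq:Nbound}, we can
therefore fix $p$ so large that
\begin{equation}\label{eq:Nsmall}
  \norm{N[\Delta^iz]}_{H^{-2}(\R^d)}\le C\lambda^{-2m-4},
  \qquad0\le i\le m .
\end{equation}

\emph{Step 2: $a_1$ is close to a function in $H^{2m}(\R^d)$.} Iterating
\eqref{eq:chain} gives
\[
  \Delta^la_1=a_{l+1}-\sum_{i=1}^l\Delta^{l-i}N[\Delta^iz],
  \qquad0\le l\le m .
\]
Thus $(1-\Delta)^ma_1$ is the sum of a function of norm $O(\lambda^{2m+3})$ in
$L^2(\R^d)$ and a distribution of norm $O(\lambda^{-2m-4})$ in
$H^{-2m}(\R^d)$. Apply $(1-\Delta)^{-m}$ and multiply by a fixed cut-off that
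equals one near $\overline D$. This gives $a_1=a'+a''$, with both terms
supported in a fixed ball and
\[
  \norm{a'}_{H^{2m}(\R^d)}\le C\lambda^{2m+3},\qquad
  \norm{a''}_{\R^d}\le C\lambda^{-2m-4}.
\]

\emph{Step 3: the exterior potential is smooth up to the boundary.} Let $B$ be
an open ball containing $\overline D$. Then $\Omega=B\setminus\overline D$ is
a bounded Lipschitz open set. By \eqref{eq:potential} and \eqref{eq:Nsmall},
the function $G_\lambda=-\Gamma*a'$ satisfies
\[
  \norm{\partial_j\mathcal V-G_\lambda}_\Omega\le C\lambda^{-2m-4},\qquad
  \norm{G_\lambda}_{H^{2m}(\Omega)}\le C\lambda^{2m+3}.
\]
Interpolation gives
$\norm{G_{2\lambda}-G_\lambda}_{H^m(\Omega)}\le C\lambda^{-1/2}$. Summing over
dyadic $\lambda$ shows that $\partial_j\mathcal V\in H^m(\Omega)$.

This holds for all $j$ and $m$. By Stein's extension theorem,
$\mathcal V|_\Omega$ has an extension
$\widetilde{\mathcal V}\in C^\infty(\R^d)$, and
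$\Delta\widetilde{\mathcal V}=0$ on $\overline\Omega$. The function
$U=\mathcal V-\widetilde{\mathcal V}$ vanishes in $B\setminus D$ and solves
$\Delta U=\Phi\one_D$ in $B$, where $\Phi=1-\Delta\widetilde{\mathcal V}$ is
smooth and equals one on $\partial D$. Proposition~\ref{prop:fb} now applies
at every boundary point.
\end{proof}

Once the boundary is smooth, we can work on the double $M$ of $D$, as Burq and
Moyano do in control theory \cite{BM}. It consists of two copies of
$\overline D$ glued along $\partial D$, and we identify $D$ with the first
copy. In normal coordinates near the seam, the metric is
$\dd r^2+\gamma_{|r|}$, which is Lipschitz continuous. The even extensions of
the $\psi^0_i$ and the odd extensions of the $\psi^1_i$ are weak
eigenfunctions of $L_M=-\Delta_M$, with the same frequencies.

A series $(g^0,g^1)$ of order $\lambda$ thus defines a function $g$ on $M$
with frequencies at most $\lambda$. It equals $g^0+g^1$ on the first copy and
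$g^0-g^1$ on the second. For any such function, let
\begin{equation}\label{eq:lift}
  H[g](s,\cdot):=L_M^{-1/2}\sinh\big(sL_M^{1/2}\big)g,
\end{equation}
where the multiplier is $s$ at frequency zero. Then
$(\partial_s^2+\Delta_M)H[g]=0$ on $\R\times M$, with $H[g]=0$ and
$\partial_sH[g]=g$ at $s=0$. In local coordinates, \eqref{eq:three} and
\eqref{eq:cauchy} apply to this equation.

\begin{lemma}\label{lem:analytic}
Let $\partial D$ be $C^\infty$. Suppose that
$\dist(x_j,V_\lambda)\le Ce^{-c\lambda}$ in $L^2(D)$ for $j=1,\dots,d$ and all
$\lambda\ge1$. Then $\partial D$ is analytic.
\end{lemma}

\begin{proof}
We call a quantity \emph{small} if it is $O(e^{-c'\lambda})$ for some $c'>0$.
Fix $j$ and $x_0\in\partial D$. For $\lambda\in\N$ choose a series of order
$\lambda$ for which $\norm{z}$ is small. By Lemma~\ref{lem:spectral}, its size
is at most $Ce^{C\lambda}$. Elliptic regularity gives
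$\norm{z}_{H^{2m}(D)}\le C_m\lambda^{2m}e^{C\lambda}$, where the constant in
the exponent does not depend on $m$. Interpolating between $L^2(D)$ and
$H^{2m}(D)$ with $m$ large, we find $c_1>0$ such that
\begin{equation}\label{eq:zH2}
  \norm{z}_{H^2(D)}\le Ce^{-c_1\lambda}.
\end{equation}
In particular, $N[z]$ is small in $H^{-2}(\R^d)$ by \eqref{eq:Nbound}.

\emph{Step 1: $a_1$ is small near $x_0$.} Let $g$ be the function on $M$
defined by the series, and put $H=H[\Delta_Mg]$. On the first copy,
$\partial_sH(0,\cdot)=\Delta z$. Moreover,
$\norm{H}_{(-1,1)\times M}\le Ce^{C_1\lambda}$ for some $C_1$.

In the coordinates $(s,y,r)$, let $(0,y_0,0)$ represent $(0,x_0)$, and
consider balls centred at $(0,y_0,2\rho)$. The slice $B_{2\rho}\cap\{s=0\}$
lies in the first copy. By \eqref{eq:zH2}, the quantity $\eta$ in
\eqref{eq:cauchy} is therefore at most $Ce^{-c_1\lambda}$. Let
$Y=\norm{H}_{B_{4\rho}}$. Either $Y\le\eta$, or \eqref{eq:three} and
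\eqref{eq:cauchy} give
\[
  Y\le C\big(\eta^{\theta_0}Y^{1-\theta_0}\big)^\theta
        e^{(1-\theta)C_1\lambda},
\]
and hence
\[
  Y^{1-\theta(1-\theta_0)}
   \le C\exp\big(-(\theta\theta_0c_1-(1-\theta)C_1)\lambda\big).
\]
Since $\theta\to1$ as $\rho\to0$, while $\theta_0$ is fixed, we can fix $\rho$
so that $Y$ is small in both cases.

The ball $B_{4\rho}$ is a neighbourhood of $(0,x_0)$ in $\R\times M$. The
function $\partial_sH$ solves the same equation as $H$. Caccioppoli's
inequality, used twice, shows that $\partial_sH$ and $\partial_s^2H$ are small
in $L^2$ near $(0,x_0)$. Hence the trace $\partial_sH(0,\cdot)=\Delta_Mg$ is
small in $L^2$ on a neighbourhood of $x_0$ in $M$, on both sides of the seam.
Its odd part is $\Delta g^1$. Consequently, there is a ball $B\subset\R^d$
centred at $x_0$, independent of $\lambda$, such that $\norm{a_1}_B$ is small.

\emph{Step 2: $\partial_j\mathcal V$ continues harmonically across the
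boundary.} Define
\[
  G_\lambda:=\partial_j\mathcal V-a_0+\Gamma*(\one_Ba_1)-\Gamma*N[z].
\]
By \eqref{eq:chain}, $G_\lambda$ is harmonic in $B$. We have
$\norm{G_\lambda}_B\le Ce^{C\lambda}$, and $G_\lambda-\partial_j\mathcal V$ is
small in $L^2(B\setminus\overline D)$.

For small $\rho$, the ball of radius $\rho$ about $x_0+2\rho\hat n(x_0)$ lies
in $B\setminus\overline D$. Apply \eqref{eq:three} with this centre to the
harmonic function $G_{\lambda+1}-G_\lambda$. If $\rho$ is chosen so that
$\theta$ is close enough to one, then $G_{\lambda+1}-G_\lambda$ is small in
$L^2(B')$, where $B'$ is the ball of radius $2\rho$ about $x_0$. Hence
$G_\lambda$ converges in $B'$ to a harmonic function that agrees with
$\partial_j\mathcal V$ on $B'\setminus\overline D$.

\emph{Step 3: conclusion.} Shrink $B'$ so that it serves all $j$ and
$B'\setminus\overline D$ is connected. The $d$ continuations form an analytic
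vector field on $B'$. Its curl and divergence vanish on
$B'\setminus\overline D$, and hence on $B'$. It is therefore the gradient of a
harmonic function $\widetilde{\mathcal V}$, which we may normalise to equal
$\mathcal V$ on $B'\setminus\overline D$. Then
$U=\mathcal V-\widetilde{\mathcal V}$ satisfies the assumptions of
Proposition~\ref{prop:fb} with $\Phi=1$.
\end{proof}

Combining the two directions gives the second main result. Recall that
approximability in the sense of Definition~\ref{def:stable} includes a bound
on the size.

\begin{theorem}\label{thm:char}
Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\varphi$ be a
stationary covariance with $\varphi(0)=1$ whose spectral measure $\mu$ has a
Lebesgue density.
\begin{enumerate}[(a)]
\item If $\mu$ has finite moments of all orders, the following are equivalent:
  \begin{enumerate}[(i)]
  \item $\partial D$ is $C^\infty$;
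  \item every $f\in C^\infty(\overline D)$ is superalgebraically approximable;
  \item $x_1,\dots,x_d$ are superalgebraically approximable;
  \item the covariance $\varphi$ is superalgebraically approximable.
  \end{enumerate}
\item If $\int e^{a|\xi|}\mu(\dd\xi)<\infty$ for some $a>0$, the following are
equivalent:
  \begin{enumerate}[(i)]
  \item $\partial D$ is analytic;
  \item every $f$ that is analytic on $\overline D$ is exponentially
        approximable;
  \item $x_1,\dots,x_d$ are exponentially approximable;
  \item the covariance $\varphi$ is exponentially approximable.
  \end{enumerate}
\item If $\partial D$ is $C^\infty$, then (b) remains true when the bounds on
the size are dropped from (ii), (iii) and (iv).
\end{enumerate}
\end{theorem}

\begin{proof}
In both (a) and (b), Proposition~\ref{prop:fun} gives
(i)$\,\Rightarrow\,$(ii), and (ii)$\,\Rightarrow\,$(iii) is trivial.
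Lemma~\ref{lem:smooth}, followed in case (b) by Lemma~\ref{lem:analytic},
gives (iii)$\,\Rightarrow\,$(i).

\emph{(i)$\,\Rightarrow\,$(iv).} By the Cauchy-Schwarz inequality, it suffices
to find Gaussian series of bounded mean-square size whose sums $v$ make
$\sup_x\E|u(x)-v(x)|^2$ decay at the required rate. In case (a), we have
$\E\norm{u}^2_{H^{2m}(D)}<\infty$ for every $m$, and we apply
Proposition~\ref{prop:fun}(a) to the realisations of $u$.

In case (b), use \eqref{eq:field} with $k=W=\lambda/2$ and a fixed $\delta$,
chosen so that $2C\delta^{3/2}\le a$ for the constant $C$ in
Lemma~\ref{lem:wave}. The mean-square size is bounded by \eqref{eq:wavesize}.
By \eqref{eq:waveerr},
\[
  \E|u(x)-v(x)|^2\le\mu\{|\xi|>\lambda/2\}
    +C\lambda^{4d}e^{-c\delta\lambda}\int e^{a|\xi|}\mu(\dd\xi),
\]
and both terms decay exponentially.

\emph{(iv)$\,\Rightarrow\,$(i).} Let $v$ be the sum of a Gaussian series of
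order $\lambda$ with covariance error $\epsilon$. Let $\mathcal C_u$ and
$\mathcal C_v$ be the covariance operators on $L^2(D)$. Both the modulus of
the trace and the operator norm of $\mathcal C_u-\mathcal C_v$ are at most
$|D|\epsilon$. If $0\le T\le I$ and $I-T$ has rank at most $\dim V_\lambda$,
it follows that
\begin{equation}\label{eq:trace}
  \int\ip{Te_\xi,e_\xi}\,\mu(\dd\xi)=\tr(T\mathcal C_u)
   \le\E\ip{Tv,v}+C\lambda^d\epsilon .
\end{equation}

Assume (iv) in case (a) and fix $p\ge1$. Put $\tau=\lambda^{-p-1}$ and
$T=T_{\lambda,\tau}$. Choose series of bounded mean-square size with
$\epsilon\le C\lambda^{-d}\tau^2$. By \eqref{eq:tikh}, the right-hand side of
\eqref{eq:trace} is at most $C\tau^2$. Lemma~\ref{lem:remez} with
$\vartheta=1/(p+1)$ gives $\ip{Tx_j,x_j}^{1/2}\le\lambda^{-p}$ for large
$\lambda$. By \eqref{eq:tikh} again, some series approximates $x_j$ with error
at most $\lambda^{-p}$ and size at most $\lambda^{-p}/\tau=\lambda$.
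Lemma~\ref{lem:smooth} shows that $\partial D$ is $C^\infty$.

In case (b), part (a) already shows that $\partial D$ is $C^\infty$. Now let
$T$ be the orthogonal projection onto $V_\lambda^\perp$. Then $Tv=0$, so the
right-hand side of \eqref{eq:trace} decays exponentially.
Lemma~\ref{lem:remez} with $\vartheta=1/2$ shows that $\dist(x_j,V_\lambda)$
does so too, and Lemma~\ref{lem:analytic} gives (i).

Neither the last paragraph nor Lemma~\ref{lem:analytic} uses a bound on the
size once $\partial D$ is known to be $C^\infty$. This proves (c).
\end{proof}

\section{Examples and an Application}\label{sec:examples}

We first consider the covariances used in the experiments of \cite{KS}, on a
domain with analytic boundary. For a fixed Mat\'ern covariance with smoothness
$\nu>0$, the spectral mass above $k$ is $O(k^{-2\nu})$.
Theorem~\ref{thm:cov} with $W=k^{3/4}$ gives the covariance error
$O(k^{-2\nu})$ for every $\nu$. This is the truncation rate obtained in
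\cite{KS} on a box, and there is no additional periodisation error. By Weyl's
law, the number of coefficients is
\[
  (2+o(1))\,(2\pi)^{-d}\,|D|\,\big|\{\xi:|\xi|\le k\}\big|.
\]
The factor $2$ is the same for all dimensions and all analytic shapes. The
corresponding factor for the $2^d$ families on a box is $2^d$.

The Gaussian covariance $\exp(-|x|^2/(2\ell^2))$ and the Cauchy covariance
$(1+|x|^2/\ell^2)^{-1}$ have spectral densities with an exponential moment, so
all parts of Theorem~\ref{thm:char} apply. They are exponentially approximable
on a disc, on an annulus, and on any non-convex domain with analytic boundary.
On a convex $C^\infty$ domain whose boundary fails to be analytic at a single
point, they are superalgebraically approximable, but no choice of coefficients
gives exponential convergence. On a polygon, even stable superalgebraic
convergence fails. This includes the square, where the mixed boundary
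conditions of \cite{KS} are therefore not redundant.

Finally, we turn to the DNA field itself, with independent coefficients, used
as a prior. Take the Gaussian covariance with correlation length
$\ell=1/\lambda$, whose Fourier transform at angular frequency $\omega$ is
$\widehat\varphi(\omega)=(2\pi)^{d/2}\ell^d e^{-\ell^2\omega^2/2}$. Let
$\Pi_\lambda$ be the law of
\[
  \frac1{\sqrt2}\sum_{b\in\{0,1\}}\ \sum_{\omega^b_i\le\lambda}
     \widehat\varphi(\omega^b_i)^{1/2}\,Z^b_i\,\psi^b_i,
\]
where the $Z^b_i$ are independent standard normal variables. Suppose that we
observe $Y=f+n^{-1/2}\mathcal W$, where $\mathcal W$ is white noise on $D$.
The posterior then converges at an almost parametric rate, although $f$
satisfies no boundary condition and the domain is not extended.

\begin{corollary}\label{cor:prior}
Let $\partial D$ be analytic and let $f$ be analytic on $\overline D$. If
$\lambda=A\log n$, with a constant $A$ that is sufficiently large depending on
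$f$ and $D$, then
\[
  \E\int\norm{h-f}^2\,\Pi_\lambda(\dd h\mid Y)\le C\,\frac{(\log n)^d}{n},
  \qquad n\ge2 .
\]
\end{corollary}

\begin{proof}
The prior covariance operator $Q$ has rank $\dim V_\lambda$ and satisfies
$Q\ge c\lambda^{-d}(P^0_\lambda+P^1_\lambda)$. With $S=nQ(I+nQ)^{-1}$, the
posterior has mean $SY$ and covariance $S/n$. The left-hand side therefore
equals
\[
  \norm{(I+nQ)^{-1}f}^2+\frac{\tr S^2+\tr S}{n}
   \le\ip{T_{\lambda,\tau}f,f}+\frac{2\dim V_\lambda}{n},
  \qquad\tau^2=\frac{\lambda^d}{cn}.
\]
By \eqref{eq:tikh} and Proposition~\ref{prop:fun}(b), this is at most
$C(e^{-c'\lambda}+\lambda^d/n)$ for some $c'>0$. It remains to take
$A\ge\max\{2,1/c'\}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AH1} B.~Adcock and D.~Huybrechs. On the resolution power of Fourier
extensions for oscillatory functions. \emph{J. Comput. Appl. Math.} 260
(2014).
\bibitem{AH2} B.~Adcock and D.~Huybrechs. Frames and numerical approximation.
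\emph{SIAM Rev.} 61 (2019).
\bibitem{ARRV} G.~Alessandrini, L.~Rondi, E.~Rosset and S.~Vessella. The
stability for the Cauchy problem for elliptic equations. \emph{Inverse
Problems} 25 (2009), 123004.
\bibitem{ALS} J.~Andersson, E.~Lindgren and H.~Shahgholian. Optimal regularity
for the no-sign obstacle problem. \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem{BGNS} M.~Bachmayr, I.~G.~Graham, V.~K.~Nguyen and R.~Scheichl.
Unified analysis of periodization-based sampling methods for Mat\'ern
covariances. \emph{SIAM J. Numer. Anal.} 58 (2020).
\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg. On an extremal problem for
polynomials in $n$ variables. \emph{Math. USSR-Izv.} 7 (1973).
\bibitem{BM} N.~Burq and I.~Moyano. Propagation of smallness and control for
heat equations. \emph{J. Eur. Math. Soc.} 25 (2023).
\bibitem{Caf} L.~A.~Caffarelli. The regularity of free boundaries in higher
dimensions. \emph{Acta Math.} 139 (1977).
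\bibitem{CKS} L.~A.~Caffarelli, L.~Karp and H.~Shahgholian. Regularity of a
free boundary with application to the Pompeiu problem. \emph{Ann. of Math.}
151 (2000).
\bibitem{CV} F.~Cakoni and M.~S.~Vogelius. Singularities almost always
scatter: regularity results for non-scattering inhomogeneities. \emph{Comm.
Pure Appl. Math.} 76 (2023).
\bibitem{DS} Y.~Daon and G.~Stadler. Mitigating the influence of the boundary
on PDE-based covariance operators. \emph{Inverse Probl. Imaging} 12 (2018).
\bibitem{DN} C.~R.~Dietrich and G.~N.~Newsam. Fast and exact simulation of
stationary Gaussian processes through circulant embedding of the covariance
matrix. \emph{SIAM J. Sci. Comput.} 18 (1997).
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial
Differential Operators I}. Springer, 1983.
\bibitem{Huy} D.~Huybrechs. On the Fourier extension of nonperiodic functions.
\emph{SIAM J. Numer. Anal.} 47 (2010).
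\bibitem{JL} D.~Jerison and G.~Lebeau. Nodal sets of sums of eigenfunctions.
In \emph{Harmonic Analysis and Partial Differential Equations}. University of
Chicago Press, 1999.
\bibitem{Khr} U.~Khristenko, L.~Scarabosio, P.~Swierczynski, E.~Ullmann and
B.~Wohlmuth. Analysis of boundary effects on PDE-based sampling of
Whittle-Mat\'ern random fields. \emph{SIAM/ASA J. Uncertain. Quantif.} 7
(2019).
\bibitem{KN} D.~Kinderlehrer and L.~Nirenberg. Regularity in free boundary
problems. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 4 (1977).
\bibitem{KS} R.~Kutri and R.~Scheichl. Dirichlet-Neumann averaging: the DNA of
efficient Gaussian process simulation. arXiv:2412.07929 (2024).
\bibitem{KS2} R.~Kutri and R.~Scheichl. Fast-mixing Markov chains without
gradients. arXiv:2606.27564 (2026).
\bibitem{LRL} F.~Lindgren, H.~Rue and J.~Lindstr\"om. An explicit link between
Gaussian fields and Gaussian Markov random fields: the stochastic partial
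differential equation approach. \emph{J. R. Stat. Soc. B} 73 (2011).
\bibitem{LM} J.-L.~Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value
Problems and Applications I}. Springer, 1972.
\bibitem{MS} J.~Ma{\l}ecki and K.~Stempak. Reflection principles for functions
of Neumann and Dirichlet Laplacians on open reflection invariant subsets of
$\R^d$. arXiv:1901.02851 (2019).
\bibitem{MH} R.~Matthysen and D.~Huybrechs. Function approximation on
arbitrary domains using Fourier extension frames. \emph{SIAM J. Numer. Anal.}
56 (2018).
\bibitem{SaSh} M.~Salo and H.~Shahgholian. Free boundary methods and
non-scattering phenomena. \emph{Res. Math. Sci.} 8 (2021).
\bibitem{ST} C.~Schwab and R.~A.~Todor. Karhunen-Lo\`eve approximation of
random fields by generalized fast multipole methods. \emph{J. Comput. Phys.}
217 (2006).
\bibitem{SS} A.~Solin and S.~S\"arkk\"a. Hilbert space methods for
reduced-rank Gaussian process regression. \emph{Stat. Comput.} 30 (2020).
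\bibitem{Wil} S.~A.~Williams. Analyticity of the boundary for Lipschitz
domains without the Pompeiu property. \emph{Indiana Univ. Math. J.} 30 (1981).
\end{thebibliography}

\appendix
\section{Auxiliary Results}

The first lemma is the spectral inequality of Jerison and Lebeau \cite{JL},
applied on the double as in \cite{BM}. We include the short argument.

\begin{lemma}\label{lem:spectral}
Let $\partial D$ be $C^\infty$. Every series $(g^0,g^1)$ of order $\lambda$
has size at most $Ce^{C\lambda}\norm{g^0+g^1}$.
\end{lemma}

\begin{proof}
Let $g$ be the associated function on $M$, so that
$\norm{g}_M^2=2(\norm{g^0}^2+\norm{g^1}^2)$. We may normalise
$\norm{g}_M=1$. The function $H=H[g]$ from \eqref{eq:lift} satisfies
\[
  \norm{H}_{(-1,1)\times M}\ge c,\qquad
  \norm{H}_{(-2,2)\times M}\le Ce^{2\lambda}.
\]
Apply \eqref{eq:cauchy} in a small ball centred on $\{0\}\times D$. Then apply
\eqref{eq:three} along finitely many chains of balls that cover the compact
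connected set $[-1,1]\times M$. This gives $\theta_1\in(0,1)$, depending only
on $D$, such that
\[
  c\le\norm{H}_{(-1,1)\times M}\le C\norm{g^0+g^1}^{\theta_1}e^{2\lambda}.
\]
The claim follows.
\end{proof}

The second lemma passes from an average over plane waves to the coordinate
functions, with an arbitrarily small loss in the exponent.

\begin{lemma}\label{lem:remez}
Let $\mu$ be a probability measure on $\R^d$ with a Lebesgue density, and let
$C_0,\vartheta>0$. There is $\tau_0>0$ with the following property. If
$0<\tau\le\tau_0$ and $T$ is an operator on $L^2(D)$ with
\[
  0\le T\le I,\qquad\int\ip{Te_\xi,e_\xi}\,\mu(\dd\xi)\le C_0\tau^2,
\]
then $\ip{Tx_j,x_j}^{1/2}\le\tau^{1-\vartheta}$ for $j=1,\dots,d$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $T$, $\tau$ and $n$. Choose a
ball $B$ centred at the origin and a set $A\subset B$ of positive measure on
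which the density of $\mu$ is bounded away from zero. Put
$\Psi(\xi)=T^{1/2}e_\xi$. By Chebyshev's inequality,
$\norm{\Psi(\xi)}\le C\tau$ on a set $A'\subset A$ with $|A'|\ge|A|/2$.

Let $\Psi_n$ be the Taylor polynomial of $\Psi$ of degree $n\ge1$ at the
origin. Since $D$ is bounded, $\norm{\Psi(\xi)-\Psi_n(\xi)}\le C^n/n!$ on $B$.
The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
\[
  \sup_B|P|\le\big(4d\,|B|/|A'|\big)^n\sup_{A'}|P|
\]
for every real polynomial $P$ of degree at most $n$. Apply it to
$P=\operatorname{Re}\ip{\Psi_n,h}$ with $\norm{h}=1$, and bound
$\partial_jP(0)$ by Markov's inequality on the $j$-th axis. Since
$\partial_j\Psi_n(0)=iT^{1/2}x_j$, taking the supremum over $h$ gives
\[
  \norm{T^{1/2}x_j}\le C_1^n\big(\tau+1/n!\big)
\]
for some $C_1\ge e$. Choose
$n=\lceil\vartheta\log(1/\tau)/(2\log C_1)\rceil$. Then
$C_1^n\le C_1\tau^{-\vartheta/2}$, and $1/n!\le\tau$ for small $\tau$. The
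right-hand side is thus at most $2C_1\tau^{1-\vartheta/2}$, which is at most
$\tau^{1-\vartheta}$ if $\tau_0$ is small enough.
\end{proof}

\end{document}
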